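# The Query Complexity of Large Exchange Capacities in Submodular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacity scaling looks for augmenting paths of residual capacity at least $\delta$. For submodular flow, this includes deciding whether some exchange arc between two given sets of nodes has capacity at least $\delta$. We study the number of function evaluations that this decision requires on $n$ nodes. Let $Q(n)$ be the number needed to compare the minimum of a submodular function on $n$ elements with a threshold. We show that the answer lies between $\Omega(n^2Q(\lfloor n/2\rfloor))$ and $\mathrm{O}(n^2Q(n))$, both with and without randomization. In particular, $\Omega(n^3)$ evaluations are necessary even for integer data of polynomial size, for which the whole minimum cost submodular flow problem is known to need only $\mathrm{O}(n^2\log n)$. The lower bound survives approximation: an error factor $\alpha\le c(n/\log n)^{1/7}$, where $c$ is a constant, still requires $\Omega(n^3/(\alpha^6\log n))$ evaluations. When the error is a small constant times the range of the slack function, the complexity is $n^3$ up to logarithmic factors. We also give an algorithm that classifies all exchange arcs within a factor $\alpha\ge3$ using $\mathrm{O}((n^3+n^4/\alpha^2)\log n)$ evaluations.

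## 1 Introduction

The submodular flow problem of Edmonds and Giles [6] asks for a cheapest flow whose boundary lies in the base polyhedron of a submodular function $f$. Its augmenting paths use *exchange arcs* as well as ordinary residual arcs, and the capacity of each exchange arc is the minimum of a submodular function. We use $n$ for the number of nodes, and we measure an algorithm by the number of values of $f$ that it reads. We write $Q(n)$ for the number needed to compare the minimum of a submodular function on $n$ elements with a threshold. Jiang [15] minimizes such a function with $\mathrm{O}(n^2\log n)$ evaluations, and Ene and Nguyen [8] attain this count in strongly polynomial time.

Capacity scaling, due to Edmonds and Karp [7], uses only paths of residual capacity at least $\delta$. In an ordinary network such a path is as easy to find as any other. Fleischer, Iwata, and McCormick [10] extend the method to submodular flow. They remark that one might expect their search to admit the exchange arcs of capacity at least $\delta$. Their algorithm instead changes the base as it searches, so that its paths contain no exchange arcs. This raises a question that does not seem to have been studied: *how hard is the search that they avoid?*

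Even without flow arcs, that search must decide whether some exchange arc from a given set $S^+$ to a given set $S^-$ has capacity at least $\delta$. We call this the *large arc problem*. The obvious algorithm performs one minimization for each of up to $n^2/4$ pairs, and there are good reasons to expect a better one.

- A single minimization decides whether some such arc has positive capacity.
- At an extreme base, $\mathrm{O}(n^2)$ evaluations find all arcs of positive capacity [4].
- For symmetric submodular functions, $n-1$ minimizations give the minimum cuts for all pairs [11, 12].
- Lee, Sidford, and Wong [17] solve the entire minimum cost submodular flow problem with $\mathrm{O}(n^2\log n)$ evaluations when the data are integers of polynomial size.

In this paper, we show that the obvious algorithm is essentially optimal. The large arc problem needs $\Omega(n^2Q(\lfloor n/2\rfloor))$ evaluations, whatever the true order of $Q$ may be. It needs $\Omega(n^3)$ evaluations even for randomized algorithms, at an extreme base, and with integer data of polynomial size (Theorem 4.3). For such data, one step of the direct scaling method therefore needs more evaluations than the whole flow problem.

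A scaling algorithm could tolerate some error in the threshold. We show that an error factor $\alpha\le c(n/\log n)^{1/7}$ still requires $\Omega(n^3/(\alpha^6\log n))$ evaluations (Theorem 5.4). For an additive error that is a small constant times the range of the slack function, the complexity is $n^3$ up to logarithmic factors (Theorem 5.5).

Polynomial error factors do help. For $\alpha\ge3$ we classify all arcs with $\mathrm{O}((n^3+n^4/\alpha^2)\log n)$ evaluations. For $\alpha=n$, at an extreme base given with its ordering, $\mathrm{O}(n^2)$ suffice (Section 6). Our upper and lower bounds for multiplicative error do not match.

We know of no earlier lower bound for the large arc problem beyond those for a single minimization. The latter are linear [14], or $\Omega(n\log n)$ for finding a minimizer deterministically [5]. Conditional lower bounds are known on the time for all-pairs minimum cuts in directed graphs [1, 16]. Graphs cannot give our results, since $\mathrm{O}(n^2)$ values determine a cut function.

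The exact bound rests on a construction that places quadratically many unrelated minimization problems in the exchange capacities of one base. Like the recursive construction of Chakrabarty, Graur, Jiang, and Sidford [5], it switches a function on only at certain sets and restores submodularity by adding a fixed function. The approximate bound uses the matroids of Balcan and Harvey [3]. We arrange linearly many of them so that their pairwise intersection problems have independent hidden solutions.

## 2 Preliminaries

This section recalls the standard facts that we need and defines the problem. Logarithms are to base 2.

### 2.1 Bases and Exchange Capacity

Let $V$ be a set of $n$ nodes. We write $X+s$ for $X\cup\{s\}$. A function $f:2^V\to\mathbf{R}$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Equivalently, the second difference
$$\Delta f=f(X+s+t)-f(X+s)-f(X+t)+f(X)$$
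is nonpositive for all $X$ and all distinct $s,t\notin X$.

Assume $f(\emptyset)=0$. A *base* is a vector $x\in\mathbf{R}^V$ with $x(V)=f(V)$ and $x(X)\le f(X)$ for all $X$. Its *slack function* $g=f-x$ is nonnegative and submodular, with $g(\emptyset)=g(V)=0$. Conversely, any such $g$ is the slack function of any prescribed vector $x$, for $f=g+x$. Nonnegativity gives
$$g(X\cup Y)\le g(X)+g(Y),\qquad g(X\cap Y)\le g(X)+g(Y).\tag{1}$$
The base $x$ is *extreme* if and only if $g$ vanishes on all initial segments of some ordering of $V$.

For distinct $v,w\in V$, the *exchange capacity* of the arc $(w,v)$ is
$$\sigma(x,v,w)=\min\{g(X)\mid v\in X,\ w\notin X\}.$$
This is the largest amount that can be moved from $x(w)$ to $x(v)$ while $x$ remains a base. Put $E_x(\delta)=\{(w,v)\mid\sigma(x,v,w)\ge\delta\}$. For disjoint nonempty $S^+,S^-\subseteq V$, put
$$\sigma^*=\max\{\sigma(x,v,w)\mid w\in S^+,\ v\in S^-\}.$$

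**Lemma 2.1 (cf. [10, Lemmas 2.4 and 6.3])** *The arc set $E_x(\delta)$ is transitive, and*
$$\sigma^*\le\min\{g(X)\mid S^-\subseteq X\subseteq V-S^+\}\le|S^+|\,|S^-|\,\sigma^*.$$

*Proof.* Let $(s,v),(v,t)\in E_x(\delta)$, and let $X$ contain $t$ but not $s$. If $v\in X$, the first arc gives $g(X)\ge\delta$. Otherwise the second does.

The left inequality is immediate. For the right one, let $X_{wv}$ attain $\sigma(x,v,w)$ and apply (1) to $\bigcup_{v\in S^-}\bigcap_{w\in S^+}X_{wv}$. ■

### 2.2 The Large Arc Problem

The *large arc problem* is to decide whether $\sigma^*\ge\delta$. Its *$\alpha$-gap version*, for $\alpha\ge1$, requires the answer yes if $\sigma^*\ge\alpha\delta$ and the answer no if $\sigma^*<\delta$.

By Lemma 2.1, $\sigma^*\ge\delta$ holds exactly when $E_x(\delta)$ contains a path from $S^+$ to $S^-$. Our hard instances have $|S^+|=|S^-|$, so we may take $x$ to be $\delta$ on $S^+$, $-\delta$ on $S^-$, and zero elsewhere. Then $S^+$ and $S^-$ are the excess and deficit nodes for the zero flow. Thus these instances are augmenting path searches in a network whose flow arcs have capacity zero.

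We take $f$ and $x$ to be integer valued. An algorithm is given $x$, $S^+$, $S^-$, $\delta$, and a bound $M$ on $g$. We count its evaluations of $f$, or equivalently of $g$, in the worst case. All other computation is free. A randomized algorithm may err with probability at most $1/3$. Let $\Lambda(n)$ be the optimal count for the large arc problem, maximized over the given data.

Similarly, let $Q(m,H,\theta)$ be the optimal count for deciding whether a submodular function $h:2^R\to\{0,\dots,H\}$ with $|R|=m$ has $\min h\ge\theta$. We call $h$ a *yes-function* if it does, and a *no-function* otherwise. Let $Q(m)$ be the maximum of $Q(m,H,\theta)$ over $H$ and $\theta$. It is nondecreasing in $m$, because a function may ignore some elements.

Both $\Lambda$ and $Q$ have a deterministic and a randomized version. Statements that relate them hold for each version.

## 3 Packing Minimization Problems into a Base

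This section builds one slack function from $k^2$ arbitrary submodular functions $h_{ij}:2^R\to[0,H]$, where $1\le i,j\le k$ and $|R|=m$. Let $\ell$ be a bound on $|h_{ij}(Y+u)-h_{ij}(Y)|$ for all $i,j,Y,u$. One may always take $\ell=H$.

The node set $V$ is the disjoint union of $R$, $S^-=\{v_1,\dots,v_k\}$, $S^+=\{w_1,\dots,w_k\}$, and two sets $D^-,D^+$ of two nodes each. Put $W^\pm=S^\pm\cup D^\pm$. For $X\subseteq V$, define
$$X^-=W^-\cap X,\qquad X^+=W^+-X,\qquad a=\min\{|X^-|,2\},\qquad b=\min\{|X^+|,2\}.$$
The pair $(X^-,X^+)$ serves as the address of a function. Define
$$\pi(X)=\begin{cases}h_{ij}(R\cap X)&\text{if }X^-=\{v_i\}\text{ and }X^+=\{w_j\},\\0&\text{otherwise,}\end{cases}$$
$$g_0(X)=\ell a\,|R-X|+\ell b\,|R\cap X|+3Hab+H\bigl(a-|X^-\cap D^-|\bigr)+H\bigl(b-|X^+\cap D^+|\bigr).$$
We call $g=g_0+\pi$ the *packing* of the $h_{ij}$. The function $g_0$ does not depend on the $h_{ij}$. Hence an evaluation of $g$ needs at most one evaluation of one $h_{ij}$.

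**Lemma 3.1** *The packing $g$ is submodular.*

*Proof.* We check that $\Delta g_0+\Delta\pi\le0$, according to the positions of $s$ and $t$.

1. Let $s,t\in R$. Then $\Delta g_0=0$. The four sets have the same address, so $\Delta\pi\le0$.
2. Let $s\in W^-$ and $t\in R$. Both differences vanish if $|X^-|\ge2$. Otherwise adding $s$ raises $a$ by one, so $\Delta g_0=-\ell$. The function $\pi$ vanishes on at least one of the pairs $\{X,X+t\}$ and $\{X+s,X+s+t\}$, so $\Delta\pi\le\ell$.
3. Let $s\in W^+$ and $t\in R$. Both differences vanish if $|X^+|\ge3$. Otherwise adding $s$ lowers $b$ by one, so $\Delta g_0=-\ell$. As in the previous case, $\Delta\pi\le\ell$.
4. Let $s\in W^-$ and $t\in W^+$. Both differences vanish if $|X^-|\ge2$ or $|X^+|\ge3$. Otherwise $\Delta g_0=-3H$, while $\Delta\pi\le2H$.
5. Let $s,t\in W^-$. Then $\Delta\pi\le\pi(X)$ and $\Delta g_0=(\ell|R-X|+3Hb+H)\Delta a$. If $|X^-|=1$, then $\Delta a=-1$ and $\pi(X)\le H$. Otherwise $\Delta a=0$ and $\pi(X)=0$.
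6. Let $s,t\in W^+$. Then $\Delta\pi\le\pi(X+s+t)$ and $\Delta g_0=(\ell|R\cap X|+3Ha+H)\Delta b$. If $|X^+|=3$, then $\Delta b=-1$ and $\pi(X+s+t)\le H$. Otherwise $\Delta b=0$ and $\pi(X+s+t)=0$. ■

**Theorem 3.2** *The packing $g$ is the slack function of an extreme base $x$, with an ordering that does not depend on the $h_{ij}$. It satisfies $g\le2\ell m+16H$, and for all $i,j$,*
$$\sigma(x,v_i,w_j)=\ell m+5H+\min h_{ij}.$$

*Proof.* The function $\pi$ and the five terms of $g_0$ are nonnegative. All of them vanish on each initial segment of the ordering $S^+,D^+,R,D^-,S^-$, including $\emptyset$ and $V$. With Lemma 3.1, this proves the first claim.

The upper bound holds because $g_0\le2\ell m+16H$ everywhere, and $g\le\ell m+6H$ wherever $\pi\ne0$.

Let $v_i\in X$ and $w_j\notin X$, so that $a,b\ge1$. If $a=b=1$, then
$$g(X)=\ell m+5H+h_{ij}(R\cap X)\le\ell m+6H,$$
and $R\cap X$ can be any subset of $R$. Otherwise $ab\ge2$, and $g(X)\ge\ell m+6H$. ■

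## 4 The Complexity of the Large Arc Problem

By Theorem 3.2, the large arc problem can ask whether any of $k^2$ unrelated functions is a yes-function. This section shows that they must be examined separately. The first lemma is a known composition principle for decision trees (see [13] for the randomized case). We include a proof in our setting.

**Lemma 4.1** *Fix $m,H,\theta$, and put $q=Q(m,H,\theta)$. Deciding whether $N$ given functions include a yes-function needs $Nq$ evaluations in the deterministic case, and $\Omega(Nq)$ in the randomized case.*

*Proof.* We may assume $q\ge1$. In the deterministic case, let the *depth* of a partly evaluated function be the optimal number of further evaluations needed to decide it. When a function of depth $d\ge2$ is evaluated, an adversary gives an answer that leaves depth at least $d-1$. At depth at most one, it gives any answer consistent with a no-function.

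Every function thus remains consistent with a no-function. The algorithm must therefore answer no, which it can do only when all depths are zero. This takes $q$ evaluations of each function.

In the randomized case, a constant number of repetitions reduces the error to $1/20$. Let $T$ be the resulting number of evaluations. The class of functions is finite. By the minimax principle, it carries a distribution $\mathcal D$ on which every deterministic algorithm with fewer than $q$ evaluations errs with probability more than $1/3$. Let $\mathcal D_0$ be $\mathcal D$ conditioned on no-functions.

Given $h$, put it in a uniformly random position, fill the other positions independently from $\mathcal D_0$, and run the algorithm. Stop and answer yes if it is about to evaluate $h$ more than $4T/N$ times.

For a yes-function $h$, the error is at most $1/20$. If $h$ is drawn from $\mathcal D_0$, its position is independent of the resulting list. Its expected number of evaluations in the full run is then at most $T/N$, so the error is at most $1/4+1/20<1/3$. Fixing the random choices gives $4T/N\ge q$. ■

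We also need a linear bound for a single function. Bounds of this order are known [14], and the following version has small values.

**Lemma 4.2** *For $m\ge2$ we have $Q(m,m^2,1)\ge(m+1)/3$, even for randomized algorithms.*

*Proof.* Let $R=\{1,\dots,m\}$ and
$$h(Y)=1+|\{(s,t)\mid s<t,\ s\notin Y,\ t\in Y\}|.$$
Every second difference of $h$ equals $-1$, so $h$ stays submodular when one value is lowered by one. Its minimum is 1, attained on the $m+1$ initial segments. Lowering the value on any one of these gives a no-function. Hence a run on $h$ must evaluate each initial segment with probability at least $1/3$. ■

These lemmas give the main result of this section.

**Theorem 4.3** *For deterministic and for randomized algorithms,*
$$\Lambda(n)=\Omega\bigl(n^2Q(\lfloor n/2\rfloor)\bigr)\qquad\text{and}\qquad\Lambda(n)=\mathrm{O}\bigl(n^2Q(n)\bigr).$$
*Moreover, randomized algorithms need $\Omega(n^3)$ evaluations even if $M=\mathrm{O}(n^3)$ and $x$ is an extreme base given with its ordering.*

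*Proof.* Put $k=\lfloor n/4\rfloor-2$ and $m=n-2k-4\ge n/2$. Pack $k^2$ functions with $\ell=H$, and put $\delta=Hm+5H+\theta$. By Theorem 3.2, $\sigma^*\ge\delta$ if and only if one of them is a yes-function. Lemma 4.1 gives the lower bound $\Omega(k^2Q(m,H,\theta))$. Maximizing over $H$ and $\theta$ proves the first claim. Taking $H=m^2$ and $\theta=1$ proves the last, by Lemma 4.2.

For the upper bound, each of the $N\le n^2/4$ pairs is a threshold problem on $n-2$ elements. This settles the deterministic case.

In the randomized case we must compute an OR of noisy bits, which is known to take $\mathrm{O}(N)$ tests [9]. Explicitly, reduce the error of a test to $1/4$. Test each pair until its no answers outnumber its yes answers, and then discard it. Answer no if all pairs are discarded within $6N$ tests, and yes otherwise. A pair of capacity less than $\delta$ takes at most two tests in expectation. Any other pair is discarded with probability at most $1/3$. Hence the error is at most $1/3$. ■

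In particular, for every real $\gamma$, we have $\Lambda(n)=\mathrm{O}(n^{\gamma+2})$ if and only if $Q(n)=\mathrm{O}(n^\gamma)$. The lower bounds also apply to computing $E_x(\delta)$, or all exchange capacities at $x$. They do not apply to the search procedure of [10], which is free to change the base.

## 5 Lower Bounds for Approximation

The capacities in Theorem 3.2 differ by a factor of at most $6/5$. This section obtains large gaps from a second construction, in which each exchange capacity from $S^+$ to $S^-$ is the value of a matroid intersection problem.

### 5.1 Matroids with Prescribed Sets of Low Rank

We use the matroids of Balcan and Harvey [3], written in terms of their rank functions. Let $\tau,\lambda$ be positive integers and $\mu=\tau^2\lambda$. Let $\mathcal C$ be an indexed family of subsets of $R$, any two of which share at most $\lambda$ elements. For a subfamily $\mathcal B$ with union $U(\mathcal B)$, define
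$$F(\mathcal B,Z)=|Z\cup U(\mathcal B)|+\sum_{C\in\mathcal B}(2\tau\lambda-|C|),$$
$$r_{\mathcal C}(Z)=\min\Bigl\{\mu,\ \min_{\mathcal B\subseteq\mathcal C,\ |\mathcal B|\le\tau}F(\mathcal B,Z)\Bigr\}.$$

**Lemma 5.1** *The function $r=r_{\mathcal C}$ has the following properties.*

⟨a⟩ *It is the rank function of a matroid, and $r(C)\le2\tau\lambda$ for every $C\in\mathcal C$.*

⟨b⟩ *If $Z$ meets each member of $\mathcal C$ in at most $\lambda$ elements, then $r(Z)=\min\{\mu,|Z|\}$.*

⟨c⟩ *Suppose that deleting $C$ from $\mathcal C$ changes $r(Z)$. Then $|Z\cap C|\ge\tau\lambda$, and $C$ together with at most $\tau-1$ other members covers all but at most $\mu$ elements of $Z$.*

*Proof.* We have $\sum_{C\in\mathcal B}|C|-|U(\mathcal B)|\le\lambda|\mathcal B|^2/2$. Therefore
$$F(\mathcal B,Z)\ge|Z-U(\mathcal B)|+\tau\lambda|\mathcal B|\qquad\text{if }|\mathcal B|\le2\tau.\tag{2}$$
Together with $F(\emptyset,Z)=|Z|$, this proves ⟨b⟩ and $r(\emptyset)=0$. Adding an element to $Z$ raises $F$ by zero or one, so the same holds for $r$. Also $F(\{C\},C)=2\tau\lambda$.

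For ⟨a⟩ it remains to prove submodularity. If $r(Z)=\mu$ or $r(Z')=\mu$, the inequality for $Z,Z'$ follows from monotonicity. Otherwise let $\mathcal B,\mathcal B'$ attain the two minima. As a function of the pair $(\mathcal B,Z)$, $F$ is a coverage function plus a modular function. Hence
$$r(Z)+r(Z')\ge F(\mathcal B\cap\mathcal B',Z\cap Z')+F(\mathcal B\cup\mathcal B',Z\cup Z').$$
The first term is at least $r(Z\cap Z')$. The second is at least $r(Z\cup Z')$: by definition if $|\mathcal B\cup\mathcal B'|\le\tau$, and otherwise because (2) makes it at least $\mu$.

In the situation of ⟨c⟩, we have $r(Z)=F(\mathcal B,Z)<\mu$ for some $\mathcal B\ni C$ with $|\mathcal B|\le\tau$. The covering claim follows from (2). Furthermore,
$$0>F(\mathcal B,Z)-F(\mathcal B-C,Z)=2\tau\lambda-\bigl|C\cap(Z\cup U(\mathcal B-C))\bigr|.$$
The other members of $\mathcal B$ cover at most $\tau\lambda$ elements of $C$, so $|Z\cap C|\ge\tau\lambda$. ■

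### 5.2 The Hard Instances

Let $1\le\alpha\le c(n/\log n)^{1/7}$, and put
$$\tau=\lceil5\alpha\rceil,\qquad\lambda=\Bigl\lfloor\frac{n}{36864\,\tau^7}\Bigr\rfloor,\qquad m=18432\,\tau^7\lambda\le\frac n2,\qquad k=\Bigl\lfloor\frac n4\Bigr\rfloor-2.$$
We choose the absolute constant $c>0$ so small that $\lambda\ge30\log n$.

Let $|R|=m$. We draw the following sets for $1\le i,j\le k$, making all choices independently.

- The set $I_i$ contains each element of $R$ with probability $1/(192\tau^3)$.
- The set $J_j$ contains each element of $R$ with probability $1/\tau$.
- The set $N_{ij}$ contains each element of $R_{ij}=I_i\cap J_j$ with probability $1/(48\tau)$.

We call the sample *good* if, for all $i\ne i'$ and $j\ne j'$,
$$\mu\le|N_{ij}|\le3\mu,\quad|R_{ij}\cap R_{i'j}|\le\lambda,\quad|N_{ij}\cap N_{ij'}|\le\lambda,\quad|R_{ij}\cap N_{ij'}|\le4\tau\lambda.\tag{3}$$
These four sizes are binomial, with means $2\mu$, $\lambda/2$, $\lambda/24$, and $2\tau\lambda$. By the Chernoff bounds, each of the at most $4k^3$ conditions fails with probability at most $2e^{-\lambda/6}$. Hence the sample is good with probability at least $1/2$.

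For a good sample, Lemma 5.1 applies to the families
$$\mathcal N_i=\{N_{ij}\mid1\le j\le k\},\qquad\mathcal P_j=\{R_{ij}-N_{ij}\mid1\le i\le k\}.$$
Define the rank functions $\rho_i(Z)=r_{\mathcal N_i}(Z\cap I_i)$ and $\kappa_j(Y)=r_{\mathcal P_j}(Y\cap J_j)$.

Let $V$ consist of $R$, $S^-=\{v_1,\dots,v_k\}$, $S^+=\{w_1,\dots,w_k\}$, and enough ignored nodes to make $|V|=n$. Put
$$g(X)=\sum_{i:\,v_i\in X}\rho_i(R-X)+\sum_{j:\,w_j\notin X}\kappa_j(R\cap X).\tag{4}$$
Let $g^{ij}$ be defined in the same way after $N_{ij}$ is deleted from $\mathcal N_i$.

The contribution of each $v_i$ or $w_j$ to (4) is submodular. Its second differences inside $R$ are nonpositive because rank functions are submodular. Those between $R$ and $v_i$ or $w_j$ are nonpositive because rank functions are monotone. Each contribution is nonnegative and vanishes on the initial segments of the ordering $S^+,R,S^-$. Thus $g$ and all the $g^{ij}$ are slack functions of extreme bases. Their values are integers at most $2k\mu<n^2$.

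We say that $Z\subseteq R$ *hits* the pair $(i,j)$ if
$$|Z\cap R_{ij}|\le8\mu\qquad\text{and}\qquad|Z\cap N_{ij}|\ge\tau\lambda.$$

**Lemma 5.2** *For a good sample, $g$ has $\sigma^*\le4\tau\lambda$, and each $g^{ij}$ has $\sigma^*\ge\tau^2\lambda$. Deleting $N_{ij}$ changes $\rho_i(Z)$ only if $Z$ hits $(i,j)$.*

*Proof.* All terms of (4) are nonnegative. To compute $\sigma(x,v_i,w_j)$, we may therefore omit every other node of $S^-$ from $X$ and include every other node of $S^+$. This gives
$$\sigma(x,v_i,w_j)=\min_{Y\subseteq R}\{\rho_i(R-Y)+\kappa_j(Y)\}.\tag{5}$$
For $g$, take $Y=I_i-N_{ij}$. Then $(R-Y)\cap I_i=N_{ij}$ and $Y\cap J_j=R_{ij}-N_{ij}$. Lemma 5.1 ⟨a⟩ bounds the sum by $4\tau\lambda$.

Now consider $g^{ij}$. By (3), $N_{ij}$ meets each remaining member of $\mathcal N_i$ in at most $\lambda$ elements. It is disjoint from $R_{ij}-N_{ij}$, and it meets each other member of $\mathcal P_j$ in at most $\lambda$ elements. By monotonicity and Lemma 5.1 ⟨b⟩, the sum in (5) is always at least
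$$\min\{\mu,|N_{ij}-Y|\}+\min\{\mu,|N_{ij}\cap Y|\}\ge\mu.$$

Finally, suppose that $\rho_i(Z)$ changes. Apply Lemma 5.1 ⟨c⟩ to $Z\cap I_i$. It gives $|Z\cap N_{ij}|\ge\tau\lambda$ and, with (3),
$$|Z\cap R_{ij}|\le\mu+3\mu+(\tau-1)\,4\tau\lambda\le8\mu.\qquad■$$

### 5.3 Counting the Evaluations

One evaluation of (4) involves many matroids and may hit many pairs, so Lemma 4.1 does not apply. Instead we use the fact that an evaluation returns only $\mathrm{O}(\log n)$ bits.

**Lemma 5.3** *Suppose that every good sample is assigned functions $g$ and $g^{ij}$, $1\le i,j\le k$, with values in $\{0,\dots,n^2-1\}$, such that $g(X)\ne g^{ij}(X)$ only if $R-X$ hits $(i,j)$. Suppose that, for every good sample, an algorithm answers no on $g$ and yes on each $g^{ij}$, in each case with probability at least $2/3$. Then it makes $\Omega(\tau\lambda k^2/\log n)$ evaluations.*

*Proof.* Let $T$ be its number of evaluations. We may assume $T\le n^3$. Say that a run hits a pair if $R-X$ does for some evaluated set $X$.

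Fix a good sample. With the same random choices, the runs on $g$ and $g^{ij}$ agree until $(i,j)$ is hit. Hence the run on $g$ hits each pair with probability at least $1/3$. It follows that it hits at least $k^2/6$ pairs with probability at least $1/5$.

We can therefore fix the random choices of the algorithm so that the following event has probability at least $1/10$ over the sample: the sample is good, and the run on $g$ hits at least $k^2/6$ pairs. The algorithm is now deterministic, and has at most $n^{2T}$ possible sequences of evaluated sets.

Fix one such sequence, and condition on all the $I_i$ and $J_j$. The sets $N_{ij}$ are then independent. For a fixed $Z$ with $|Z\cap R_{ij}|\le8\mu$, the size $|Z\cap N_{ij}|$ is binomial with mean at most $\tau\lambda/6$. Thus any fixed $Z$ hits $(i,j)$ with probability at most $(e/6)^{\tau\lambda}\le2^{-\tau\lambda}$.

The fixed sequence hits different pairs independently, each with probability at most $T2^{-\tau\lambda}$. The probability that it hits at least $k^2/6$ pairs is at most
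$$2^{k^2}\bigl(T2^{-\tau\lambda}\bigr)^{k^2/6}\le2^{-\tau\lambda k^2/12},$$
since $64T\le2^{\tau\lambda/2}$. Summing over the sequences gives
$$n^{2T}\,2^{-\tau\lambda k^2/12}\ge1/10,$$
which proves the bound. ■

**Theorem 5.4** *There is a constant $c>0$ such that, for $1\le\alpha\le c(n/\log n)^{1/7}$, every randomized algorithm for the $\alpha$-gap large arc problem makes $\Omega(n^3/(\alpha^6\log n))$ evaluations. This holds even if $M=n^2$ and $x$ is an extreme base given with its ordering.*

*Proof.* Take $\delta=5\tau\lambda$, so that $4\tau\lambda<\delta$ and $\tau^2\lambda\ge\alpha\delta$. By Lemma 5.2, Lemma 5.3 applies to the functions (4). We have $k=\Omega(n)$ and $\tau\lambda=\Omega(n/\alpha^6)$. ■

Combining the two constructions gives a nearly tight bound for additive error.

**Theorem 5.5** *There is a constant $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. The randomized complexity of estimating $\sigma^*$ within $\varepsilon M$ is $\Omega(n^3/\log n)$ and at most $n^3\log^{\mathrm{O}(1)}n$.*

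*Proof.* Take $\alpha=1$, so that $\tau=5$ and $\lambda=\Omega(n)$. For a good sample, let $g$ be the packing of the functions
$$h_{ij}(Y)=\rho_i(R-Y)+\kappa_j(Y),$$
with $\ell=1$ and $H=2\mu$. Add ignored nodes to reach $n$. Let $g^{ij}$ be the packing obtained after deleting $N_{ij}$ from $\mathcal N_i$.

By Theorem 3.2, all values are at most $M=2m+32\mu\le2n$. By the same theorem and the bounds on (5) in Lemma 5.2, $\sigma^*$ is larger for $g^{ij}$ than for $g$ by at least $25\lambda-20\lambda=\Omega(M)$. For small $\varepsilon_0$, an estimate distinguishes the two cases. They differ at $X$ only if $\rho_i(R-X)$ changes, so Lemmas 5.2 and 5.3 give the lower bound.

For a submodular function on $n$ elements with values in $[-1,1]$, Axelrod, Liu, and Sidford [2] find a set whose expected value is within $\varepsilon$ of the minimum, using $n\varepsilon^{-2}\log^{\mathrm{O}(1)}(n/\varepsilon)$ evaluations. For each pair $(w,v)$, apply this with accuracy $\varepsilon/2$ to the function $Y\mapsto g(Y+v)/M$ on $V-\{v,w\}$. Taking the best of $\mathrm{O}(\log n)$ runs estimates all the capacities with high probability. ■

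## 6 Algorithms for the Gap Version

This section computes an arc set $E$ with
$$E_x(\alpha\delta)\subseteq E\subseteq E_x(\delta)\tag{6}$$
for a given $\delta>0$. Such a set solves the $\alpha$-gap problem for all choices of $S^+$ and $S^-$ at once.

### 6.1 Arbitrary Bases

Let $\alpha\ge3$. The algorithm in Figure 1 performs two minimizations for each node. Their solutions either certify that a given arc is large, or confine an approximate minimizer for it to a small interval of sets.

```
LargeArcs(g, δ, α)

  β := (α − 1)δ / (2n)
  for all v ∈ V
      P(v) := a minimizer of g(X) + β|X| over the sets containing v
      K(v) := a minimizer of g(X) − β|X| over the sets not containing v
  for all distinct v, w ∈ V
      if |P(v) − K(w)| ≥ 2δ/β then put (w,v) in E
      else
          σ' := min { g(X) | P(v) ∩ K(w) ⊆ X ⊆ P(v), v ∈ X, w ∉ X }
          if σ' ≥ αδ then put (w,v) in E
  return E
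```

Figure 1: Approximate classification of the exchange arcs.

**Lemma 6.1** *We have $g(P(v))\le\beta n$ and $g(K(w))\le\beta n$. Every set $X$ with $v\in X$ and $w\notin X$ satisfies $2g(X)\ge\beta|P(v)-K(w)|$.*

*Proof.* Write $P=P(v)$ and $K=K(w)$. Comparing $P$ with $V$, and $K$ with $\emptyset$, gives the first claim. Submodularity, nonnegativity, and the choice of $P$ and $K$ give
$$g(X)\ge g(X\cap P)-g(P)\ge\beta|P-X|,$$
$$g(X)\ge g(X\cup K)-g(K)\ge\beta|X-K|.$$
Each element of $P-K$ lies in $P-X$ or in $X-K$. ■

**Theorem 6.2** *For $\alpha\ge3$, LargeArcs returns a set $E$ satisfying (6). It performs $2n$ submodular minimizations on $n-1$ elements, and at most $n^2$ on fewer than $6n/\alpha$ elements. With the algorithm of [8], it uses $\mathrm{O}((n^3+n^4/\alpha^2)\log n)$ evaluations.*

*Proof.* An arc accepted by the first test has capacity at least $\delta$, by Lemma 6.1. For any other arc $(w,v)$, let $X$ attain $\sigma=\sigma(x,v,w)$. The set $(X\cup K(w))\cap P(v)$ is admissible in the definition of $\sigma'$. By (1) and Lemma 6.1,
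$$\sigma\le\sigma'\le\sigma+2\beta n=\sigma+(\alpha-1)\delta.$$
Thus the second test accepts if $\sigma\ge\alpha\delta$, and rejects if $\sigma<\delta$.

This minimization has fewer than $2\delta/\beta=4n/(\alpha-1)\le6n/\alpha$ free elements. The algorithm of [8] minimizes a submodular function on $m$ elements with $\mathrm{O}(m^2\log m)$ evaluations, which gives the total. ■

### 6.2 Extreme Bases

Suppose that we are given an ordering $u_1,\dots,u_n$ such that $g$ vanishes on every $L_p=\{u_1,\dots,u_p\}$. We add a tolerance to the procedure of Bixby, Cunningham, and Topkis [4].

For each node $v=u_q$, start with $X=L_q$ and examine $u_{q-1},\dots,u_1$ in this order. Remove the examined node from $X$ if this raises $g(X)$ by less than $\delta$. Call the final set $X_v$, and put
$$E=\{(w,v)\mid w\in X_v-\{v\}\}.$$

**Theorem 6.3** *At an extreme base given with its ordering, this procedure uses at most $n(n-1)/2$ evaluations and satisfies (6) with $\alpha=n$.*

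*Proof.* Each examination takes one evaluation. We have $g(X_v)<n\delta$, so every arc outside $E$ has capacity less than $n\delta$.

Let $(w,v)\in E$, and let $Y$ contain $v$ but not $w$. Let $u_p$ be the last node of $X_v-Y$ in the ordering. Put $X'=L_{p-1}\cup(X_v-L_p)$ and $Y'=L_{p-1}\cup Y$. Then $X'\subseteq Y'$ and $u_p\notin Y'$.

The current set was $X'+u_p$ when $u_p$ was examined and kept. Hence
$$\delta\le g(X')-g(X'+u_p)\le g(Y')-g(Y'+u_p)\le g(Y')\le g(Y).$$
The second inequality is submodularity, and the last follows from (1) and $g(L_{p-1})=0$. Thus $\sigma(x,v,w)\ge\delta$. ■

At an extreme base given with its ordering, quadratically many evaluations therefore suffice for the error factor $n$. By Theorem 5.4, they do not suffice for any factor up to $c(n/\log n)^{1/7}$. We leave open where between these two factors the transition occurs.
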